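# Sharp conditions for almost sure exponential stabilization of a scalar linear system by discrete-time feedback driven by an α-stable process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controlled system $dx(t)=\theta x(t)dt+bx(\lfloor t/\tau\rfloor\tau)dL(t)$ with $\theta>0$. Here $L$ is an $\alpha$-stable process with $0<\alpha\le2$, scale $\sigma$, location $\mu$ and skewness $\beta$, and $\beta=0$ if $\alpha=1$. As $\tau\to0$, the sample Lyapunov exponent tends to
$$\theta+b\mu+|b\sigma|^\alpha\Gamma(\alpha)\cos\tfrac{\pi\alpha}2\left(1+\beta\operatorname{sgn}(b)\tan^2\tfrac{\pi\alpha}2\right),$$
which corrects the skewness term in a recent criterion of Zhang. For $\mu=0$ we determine all stabilizing sampling periods, almost surely and in every moment of order $p<\alpha$. They form a single interval, and we decide exactly when it is empty, when it starts at zero, and when it is bounded away from zero. For arbitrary $\mu$ we find all periods at which some scale $\sigma$ gives almost sure exponential stability. An example with $\alpha=1/2$ shows that the stabilizing periods can form a disconnected set when $\mu\ne0$.

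**Keywords:** Almost sure exponential stabilization; $\alpha$-stable process; Discrete-time feedback; Lyapunov exponent; Bell-shaped function

## 1 Introduction

An unstable system can be stabilized by a feedback that acts only through noise. The standard example is
$$dx(t)=\theta x(t)dt+bx(t)dB(t),\qquad\theta>0,$$
where $B$ is a Brownian motion. Its mean grows like $e^{\theta t}$, yet its paths decay exponentially when $b^2>2\theta$. Mao [5] extended this to nonlinear systems, and Applebaum and Siakalli [1] studied stabilization by Lévy noise. Zhang, Liu and Shen [11] gave sufficient conditions for multi-dimensional systems with symmetric stable noise. In these works the state is observed continuously.

When the state is available only at the times $0,\tau,2\tau,\dots$, one needs to know which periods $\tau$ may be used. For the scalar Brownian system, Mao [6] proved that all small periods stabilize if $b^2>2\theta$. Wen, Mao, Liu and Zhou [9] recently showed that the stabilizing periods then form exactly one interval $(0,\tau^*)$. They proved the same for the $p$th moment when $(1-p)b^2\ge2\theta$. Their proof rests on a second-order differential equation derived from the heat equation.

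Heavy-tailed disturbances lead to the system
$$dx(t)=\theta x(t)dt+bx\left(\lfloor t/\tau\rfloor\tau\right)dL(t),\qquad x(0)=x_0\ne0,\tag{1.1}$$
where $\theta>0$, $b\neq0$, and $L$ is a Lévy process with
$$\mathbb Ee^{i\xi L(t)}=\exp\left\{i\mu\xi t-\sigma^\alpha t|\xi|^\alpha\left(1-i\beta\operatorname{sgn}(\xi)\tan\tfrac{\pi\alpha}2\right)\right\}.$$
We allow $0<\alpha\le2$, $\sigma>0$, $|\beta|\le1$ and $\mu\in\mathbb R$. When $\alpha=1$ we assume $\beta=0$ and read all terms containing $\beta$ as zero. For $1<\alpha<2$, Zhang [10, Theorem 3.1] states that (1.1) is almost surely exponentially stable for small $\tau$ if
$$|b\sigma|^\alpha\left(1-\beta\operatorname{sgn}(b)\tan^2\tfrac{\pi\alpha}2\right)>\frac{-(\theta+b\mu)}{\Gamma(\alpha)\cos\frac{\pi\alpha}2}.\tag{1.2}$$
That result does not address necessity or periods that are not small. We prove the following.

1. For every $\mu$, we find the sharp threshold for small periods (Theorem 3.1). The sign in front of $\beta$ in (1.2) must be reversed. As printed, (1.2) admits systems that are unstable for every $\tau$ (Example 4.1).
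2. For $\mu=0$, we determine the whole set of stabilizing periods for every gain, almost surely and in all moments of order $p<\alpha$ (Theorem 3.2, our main result). The set is an interval, possibly empty. It can be bounded away from zero, so that slower sampling stabilizes a system that fast sampling does not. For symmetric noise and almost sure stability, this happens for some gain exactly when $\alpha>\alpha_c\approx1.61$. For $\alpha=2$ the theorem removes the gain restrictions from the interval theorems of [9].
3. For every $\mu$ and $\tau$, the almost surely stabilizing scales $\sigma$ form an interval, and we decide when it is nonempty (Theorem 3.3).

The difficulty in the second result is that the generator of $L$ is nonlocal for $\alpha<2$, so the differential equation of [9] is not available. We count sign changes instead. Using a theorem of Kwaśnicki [3], we show that an unwanted sign pattern would persist in derivatives of every order. We then exclude it at high orders, where the derivatives have an elementary scaling limit. That limit is a form of Post's inversion formula, which Kwaśnicki and Simon [4] used to study bell-shaped functions.

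## 2 Preliminaries

This section fixes the notation and recalls the facts that we need. Complex powers are principal values. Put
$$\widetilde\beta=\beta\operatorname{sgn}(b)\tan\frac{\pi\alpha}2,\qquad c=|b\sigma|^\alpha\sqrt{1+\widetilde\beta^2},\qquad\psi=\frac{\pi\alpha}2-\arctan\widetilde\beta .$$
As $\beta$ varies, $\psi$ ranges over $[0,\pi\alpha]$ if $\alpha<1$ and over $[\pi(\alpha-1),\pi]$ if $\alpha>1$. It equals $\pi/2$ if $\alpha=1$. In every case $|\psi-\pi\alpha/2|<\pi/2$. We can write $bL(t)=b\mu t+Z(ct)$, where $Z$ is the strictly stable process with
$$\mathbb Ee^{i\xi Z(t)}=\exp\left\{-te^{i(\psi-\pi\alpha/2)}\xi^\alpha\right\},\qquad\xi>0 .$$
Replacing $Z$ by $-Z$ replaces $\psi$ by $\pi\alpha-\psi$.

If $\gamma\in(0,2)\setminus\{1\}$ and $|\delta|\le\frac\pi2\min\{\gamma,2-\gamma\}$, then $\exp(-e^{-i\delta}\xi^\gamma)$, $\xi>0$, is the characteristic function of a $\gamma$-stable law. On each half-line, its Lévy density is a nonnegative multiple of $|y|^{-1-\gamma}$. See Sato [8] and Zolotarev [12] for these facts.

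Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for $p>0$, and $\|X\|_0=\exp\mathbb E\log|X|$. This quantity is nondecreasing in $p$. **Throughout, $0\le p<\alpha$.** The variable $Z(1)$ has a bounded density and finite moments of all positive orders below $\alpha$. Hence $y\mapsto\|y+Z(1)\|_p$ is finite, positive and continuous. Define
$$G_p(t)=\|1+Z(t)\|_p^\alpha,\qquad t\ge0 .$$
By self-similarity, $G_p(t)=t\|t^{-1/\alpha}+Z(1)\|_p^\alpha\to\infty$ as $t\to\infty$. We use the constants $d_0=1$, $d_p=\frac2\pi\Gamma(p)\sin\frac{\pi p}2$ for $p>0$, and
$$p_c=\frac{2\psi}\pi-1,\qquad\kappa_p=-d_p\Gamma(\alpha-p)\cos\left(\psi-\frac{\pi p}2\right),$$
$$\Delta_p=d_p\Gamma(2\alpha-p)\cos\left(2\psi-\frac{\pi p}2\right)-(\alpha-p)\kappa_p^2 .$$
Note that $\kappa_p>0$ if and only if $p<p_c$. The reflection formula gives
$$d_p\,\Gamma(1-p)\cos\frac{\pi p}2=1,\qquad0\le p<1.\tag{2.1}$$

**Definition 2.1.** System (1.1) is *almost surely exponentially stable* if $\limsup_{t\to\infty}t^{-1}\log|x(t)|<0$ a.s. For $p>0$, it is *$p$th moment exponentially stable* if $\limsup_{t\to\infty}t^{-1}\log\mathbb E|x(t)|^p<0$. The sets of periods $\tau>0$ with these properties are denoted by $S_0$ and $S_p$.

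A function *changes sign at most $n$ times* if it does not take strictly alternating signs at any $n+2$ increasing points. This property is preserved by pointwise limits.

**Lemma 2.1** (Kwaśnicki [3, Corollary 1.2]). *Let $f$ be a smooth density of an infinitely divisible law with Lévy density $\nu$. If $y\nu(y)$ and $y\nu(-y)$ are completely monotone on $(0,\infty)$, then $f^{(n)}$ changes sign exactly $n$ times for each $n\ge0$.*

**Lemma 2.2** (classical; see [10, Lemma 2.2 and (3.19)]). *For a real random variable $X$ and $0<p<2$,*
$$\mathbb E|X|^p=p\,d_p\int_0^\infty\left(1-\Re\,\mathbb Ee^{i\xi X}\right)\xi^{-p-1}d\xi .$$

## 3 Almost sure exponential stabilization

We first determine the shape of $G=G_p$ and then apply it to (1.1). Let
$$M(t)=\frac{\mathbb E|1+Z(t)|^p-1}p\quad(p>0),\qquad M(t)=\mathbb E\log|1+Z(t)|\quad(p=0),$$
and put $m=1+pM>0$. Thus $G=m^{\alpha/p}$ if $p>0$, and $G=e^{\alpha M}$ if $p=0$.

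**Lemma 3.1.** *The function $G_p$ is smooth on $[0,\infty)$ and real analytic on $(0,\infty)$, with*
$$G_p(0)=1,\qquad G_p'(0)=-\alpha\kappa_p,\qquad G_p''(0)=-\alpha\Delta_p .$$
*If $\psi\le\pi/2$, then $G_0$ is strictly increasing.*

*Proof.* Let $\delta_0=\max\{\psi-\pi/2,0\}/\alpha$, so that $\delta_0<\pi/2$. We claim that for $\delta_0\le\delta<\pi/2$ and $t\ge0$,
$$M(t)=d_p\,\Re\left[e^{-i\pi p/2}\int_0^{e^{-i\delta}\infty}e^{-z}\left(1-e^{-te^{i\psi}z^\alpha}\right)z^{-p-1}dz\right].\tag{3.1}$$
For $p>0$, apply Lemma 2.2 to $1+Z(t)$ and to the constant $1$, subtract, and put $z=-i\xi$. This gives (3.1) with $\delta=\pi/2$.

In the sector $-\pi/2\le\arg z\le-\delta_0$, both $z$ and $e^{i\psi}z^\alpha$ have nonnegative real parts. There the integrand is $O(|z|^{\alpha-p-1})$ at zero and $O(|z|^{-p-1})$ at infinity. Cauchy's theorem therefore allows us to rotate the ray. The case $p=0$ follows on letting $p\downarrow0$, by monotone convergence on the left and dominated convergence on the right.

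Since $e^{-z}$ decays exponentially on the ray, we may differentiate (3.1) any number of times for $t\ge0$. In particular,
$$M^{(j)}(0)=(-1)^{j-1}d_p\,\Gamma(j\alpha-p)\cos\left(j\psi-\frac{\pi p}2\right),\qquad j\ge1.\tag{3.2}$$
The stated values follow from $G'(0)=\alpha M'(0)$ and $G''(0)=\alpha M''(0)+\alpha(\alpha-p)M'(0)^2$. If $\delta>\delta_0$, then $|\psi-\alpha\delta|<\pi/2$, so the integral is holomorphic in $t$ near $(0,\infty)$.

Finally, for $p=0$ and $\psi\le\pi/2$, take $\delta=0$ and $z=t^{-1/\alpha}y$. Then
$$M(t)=\int_0^\infty e^{-t^{-1/\alpha}y}\left(1-\Re\,e^{-e^{i\psi}y^\alpha}\right)\frac{dy}y .$$
The bracket is positive almost everywhere, so $M$ is strictly increasing. ∎

For the next two lemmas we assume
$$\pi/2<\psi<\pi,\qquad0\le p\le p_c.\tag{3.3}$$
This forces $1/2<\alpha<2$, $\alpha\ne1$ and $p_c<\min\{1,\alpha\}$. Set
$$\omega=\pi-\psi,\quad\eta=\frac\omega\alpha,\quad q=\frac p\alpha,\quad\chi=\frac{\pi p}2+q\omega,\quad K(w)=\exp\left(-i\chi-e^{i\eta}w^{1/\alpha}\right).$$
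Then $0<\omega<\pi/2$, $0<\eta<\pi$ and $0\le\chi<\pi p/2+\omega\le\pi/2$. Fix $a>0$. For $n\ge0$ and all real $t$, define
$$h_n(t)=\Re\int_0^{-i\infty}w^{n-q}e^{tw}K(w)\,dw,\qquad u_n(t)=\Re\int_0^{-i\infty}w^{n-q}e^{tw}\bigl(aK(w)+K'(w)\bigr)dw .$$
These integrals converge absolutely, because $p,q<1$ and
$$K(-i\xi)=e^{-i\chi}\exp\left(-e^{-i\delta_0}\xi^{1/\alpha}\right),\qquad\xi>0.\tag{3.4}$$
We have $h_n'=h_{n+1}$ and $u_n'=u_{n+1}$. By the Riemann–Lebesgue lemma, all these functions vanish at $\pm\infty$. Integration by parts gives
$$u_{n+1}(t)=(a-t)h_{n+1}(t)-(n+1-q)h_n(t).\tag{3.5}$$

We next relate these functions to $G$. Differentiate (3.1) with $\delta=\delta_0$ and substitute $w=e^{-i\omega}z^\alpha$. This yields $M'=-d_ph_0/\alpha$, that is,
$$\frac{G'(t)}{G(t)}=-\frac{d_p\,h_0(t)}{m(t)},\qquad t\ge0.\tag{3.6}$$
Let $\ell_a(t)=G(t)+(a-t)G'(t)$ be the value at $a$ of the tangent to $G$ at $t$. Then
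$$u_0(t)=(a-t)h_0(t)-\frac{m(t)}{d_p}=-\frac{m(t)}{d_p\,G(t)}\,\ell_a(t),\qquad t\ge0.\tag{3.7}$$
The second equality follows from (3.6). In the first, both sides have derivative $u_1$, by (3.5) and $m'=-qd_ph_0$. They also agree at $t=0$, since the same substitution and (2.1) give
$$\Re\int_0^{-i\infty}w^{-q}K'(w)\,dw=-\Gamma(1-p)\cos\frac{\pi p}2=-\frac1{d_p}.$$
Finally, let
$$J_n=\{t\in\mathbb R:\ h_n(t)>0\text{ and }h_n\ge0\text{ on }(-\infty,t]\}.$$

**Lemma 3.2.** *Assume (3.3).*

*(i) The function $h_n$ changes sign at most $n+1$ times.*

*(ii) Let $p<p_c$. Then $J_0=\{h_0>0\}$. If $t_*\in J_n$, $t<\min\{t_*,a\}$ and $u_{n+1}(t)>0$, then $t\in J_{n+1}$.*

*Proof.* (i) If $\alpha>1$, then $\delta_0\le\pi/(2\alpha)$. If $\alpha<1$, then $\psi\le\pi\alpha$ gives $\delta_0\le\frac\pi2(2-1/\alpha)$. Hence $\Phi(\xi)=\exp(-e^{-i\delta_0}\xi^{1/\alpha})$, $\xi>0$, is the characteristic function of a $1/\alpha$-stable variable $Y$. This passage from $\alpha$ to $1/\alpha$ is the one behind Zolotarev's duality [12].

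Take gamma variables $X_1,X_2$ with unit rate and positive shapes
$$s_1=\tfrac12+q-\tfrac\chi\pi,\qquad s_2=\tfrac12+\tfrac\chi\pi,$$
such that $Y,X_1,X_2$ are independent. For $\varepsilon>0$, the variable $X_j/\varepsilon$ has Lévy density $s_je^{-\varepsilon y}/y$ on $(0,\infty)$. So Lemma 2.1 applies to the smooth density $f_\varepsilon$ of $Y+(X_1-X_2)/\varepsilon$. Fourier inversion gives
$$\pi\varepsilon^{-1-q}f_\varepsilon^{(n+1)}(t)=\Re\int_0^\infty(-i\xi)^{n+1}(\varepsilon-i\xi)^{-s_1}(\varepsilon+i\xi)^{-s_2}\Phi(\xi)e^{-it\xi}d\xi .$$
The integrand is dominated by $\xi^{n-q}|\Phi(\xi)|$. As $\varepsilon\downarrow0$,
$$(\varepsilon-i\xi)^{-s_1}(\varepsilon+i\xi)^{-s_2}\to\xi^{-1-q}e^{i(\pi q/2-\chi)}.$$
By (3.4), the right side of the inversion formula tends to $h_n(t)$. This proves (i).

(ii) We have $G'(0)<0$ and $G(\infty)=\infty$. By (3.6), $h_0(0)>0$ and $h_0$ is negative at arbitrarily large points. By (i), $h_0$ cannot be negative to the left of a point where it is positive. Thus $J_0=\{h_0>0\}$.

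By induction, $h_n$ has the signs $+,-,+,\dots$ at some points $y_0<\dots<y_{n+1}$. Indeed, the mean value theorem and $h_n(\pm\infty)=0$ supply such points for $h_{n+1}$: one before $y_0$, one in each gap, and one after $y_{n+1}$.

If $t_*\in J_n$, then $y_1>t_*$, so we may take $y_0=t_*$. Hence $h_{n+1}$ has the signs $-,+,\dots$ at $n+2$ points to the right of $t_*$. Since $h_n(t)\ge0$ and $t<a$, (3.5) shows that $h_{n+1}(t)>0$. A negative value of $h_{n+1}$ to the left of $t$ would now produce $n+3$ sign changes, contrary to (i). Therefore $t\in J_{n+1}$. ∎

**Lemma 3.3.** *Assume (3.3) and $p<p_c$. For no $n\ge0$ are there points*
$$t_1<t_2<t_3<a\quad\text{with}\quad t_3\in J_n,\quad u_n(t_1)>0,\quad u_n(t_2)\le0,\quad u_n(t_3)>0.\tag{3.8}$$
*Moreover, $u_0$ does not vanish identically on $(-\infty,0)$.*

*Proof. Step 1: reduction to large $n$.* Suppose that (3.8) holds. Since $u_n(-\infty)=0$, there are points $t_1'<t_1$, $t_2'\in(t_1,t_2)$ and $t_3'\in(t_2,t_3)$ at which $u_{n+1}$ has the signs $+,-,+$. Lemma 3.2(ii) gives $t_3'\in J_{n+1}$. So (3.8) holds for $n+1$, and it suffices to exclude it for large $n$.

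*Step 2: rescaling.* Let $r_0=2/\cos\omega$. Let $\mathcal C$ be the segment $[0,r_0]$ followed by the half-line $z=r_0+re^{-i\omega}$, $r\ge0$. Parametrize the negative axis by $t=-nv^{-\alpha}$, which increases with $v>0$.

For such $t$, we can move the path in $h_n(t)$ and $u_n(t)$ to $v^\alpha\mathcal C$. Indeed, on large connecting arcs $|e^{tw}|\le1$ and $\arg(e^{i\eta}w^{1/\alpha})\in[-\delta_0,o(1)]$, so $K$ and $K'$ decay faster than any power. Substituting $w=v^\alpha z$, we get
$$h_n(t)=\frac{\Gamma(n+1-q)}{|t|^{n+1-q}}D_n(v),\qquad u_n(t)=\frac{\Gamma(n+1-q)}{|t|^{n+1-q}}\left(aD_n(v)-\frac{v^{1-\alpha}}\alpha N_n(v)\right),\tag{3.9}$$
where
$$D_n(v)=\Re\int_{\mathcal C}e^{-i\chi-ve^{i\eta}z^{1/\alpha}}\gamma_n(z)\,dz,$$
$$N_n(v)=\Re\int_{\mathcal C}e^{i\eta}z^{1/\alpha-1}e^{-i\chi-ve^{i\eta}z^{1/\alpha}}\gamma_n(z)\,dz,$$
and $\gamma_n(z)=n^{n+1-q}z^{n-q}e^{-nz}/\Gamma(n+1-q)$.

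Fix $V>0$. The real part of $e^{i\eta}z^{1/\alpha}$ is bounded below on $\mathcal C$, because its argument tends to zero at infinity. So for $0\le v\le V$, the factors multiplying $\gamma_n$, and their first two $v$-derivatives, are bounded by $C(|z|^{-1/2}+|z|^{3/\alpha})$.

On the half-line we have $|z|\ge r_0$, and hence $\frac d{dr}\log|ze^{-z}|\le-\frac12\cos\omega$. Stirling's formula gives
$$|\gamma_n(z)|\le C\sqrt n\,\left(r_0e^{1-r_0}\right)^ne^{-nr\cos(\omega)/2}.$$
As $r_0e^{1-r_0}<1$, the contribution of the half-line tends to zero.

On the positive axis, $\gamma_n$ is a gamma density that concentrates at $1$. The integrals $\int_0^\infty z^{-1}\gamma_n(z)dz=n/(n-q)$ are bounded, so $z^{-1/2}$ is uniformly integrable. It follows that $D_n\to D$ and $N_n\to N$ in $C^2[0,V]$, where
$$D(v)=e^{-v\cos\eta}\cos\phi,\qquad N(v)=e^{-v\cos\eta}\cos(\phi-\eta),\qquad\phi=\chi+v\sin\eta .$$

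*Step 3: exclusion of the pattern.* Put $E=N'D-ND'$ and
$$W=(2-\alpha)DE+v(DE'-2D'E).$$
Where $D\ne0$, we have $W=D^3\bigl((2-\alpha)R'+vR''\bigr)$ with $R=N/D$. Where $D=0$, we have $W=2vN(D')^2$. Define $W_n$ and $R_n$ from $N_n$ and $D_n$ in the same way.

Since $R=\cos\eta+\sin\eta\tan\phi$, we find
$$W(v)=e^{-3v\cos\eta}\sin^2\eta\,\bigl[(2-\alpha)\cos\phi+2v\sin\eta\sin\phi\bigr].$$
This is positive on $[0,v_*]$, where $v_*=(\pi/2-\chi)/\sin\eta>0$ is the first zero of $D$. Choose $V>v_*$ so close to $v_*$ that $W>0$ on $[0,V]$ and $D(V)<0$. By Step 2, for large $n$,
$$W_n>0\text{ on }[0,V],\qquad D_n(0)>0>D_n(V).$$
Let $v_n\in(0,V)$ be the first zero of $D_n$. It is simple, because $W_n(v_n)>0$. So $D_n$ changes sign there, and $J_n$ corresponds exactly to $0<v<v_n$.

On this interval, (3.9) shows that $u_n$ has the sign opposite to that of $F_n(v)=R_n(v)-\alpha av^{\alpha-1}$. Moreover,
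$$\bigl(v^{2-\alpha}F_n'(v)\bigr)'=v^{1-\alpha}\,W_n(v)/D_n(v)^3>0 .$$
Thus $F_n'$ has at most one zero, where it passes from negative to positive. Consequently $\{F_n<0\}$ is an interval, which excludes (3.8). Also $F_n$ is not identically zero, so neither $u_n$ nor $u_0$ vanishes identically on $(-\infty,0)$. ∎

We now drop assumption (3.3).

**Lemma 3.4.** *(i) If $p\ge p_c$, then $G_p(t)\ge1$ for all $t\ge0$.*

*(ii) If $p<p_c$, there are $0\le t_c<t_m<\infty$ with the following properties:*

- *$G_p'<0$ on $[0,t_m)$, and $G_p$ is strictly increasing on $[t_m,\infty)$;*
- *$G_p$ is strictly concave on $[0,t_c]$ and strictly convex on $[t_c,t_m]$;*
- *$t_c>0$ if and only if $\Delta_p>0$.*

*Proof.* (i) If $\psi\le\pi/2$, then $G_p\ge G_0\ge1$ by Lemma 3.1. If $\psi=\pi$, then $\alpha>1$, $p_c=1$ and $\mathbb EZ(t)=0$, so Jensen's inequality applies.

If $\pi/2<\psi<\pi$, it suffices to treat $p=p_c$. Then (3.2) gives $M'(0)=0$ and $M''(0)=d_p\Gamma(2\alpha-p)\sin\psi>0$. So $h_0$ passes from positive to negative at $0$. By Lemma 3.2(i), $h_0\le0$ on $[0,\infty)$, and (3.6) gives $G\ge1$.

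(ii) We first show that for every $a>0$,
$$\ell_a\text{ does not have the signs }-,+,-\text{ at any points }0\le t_1<t_2<t_3<a.\tag{3.10}$$
Let $\psi<\pi$ and suppose that such points exist. By (3.7), $u_0$ has the signs $+,-,+$ there, and $h_0(t_3)>0$. Thus $t_3\in J_0$, which contradicts Lemma 3.3.

Let $\psi=\pi$. Then $(\alpha,\psi)$ is a limit of admissible pairs $(\alpha_j,\psi_j)$ with $1<\alpha_j<2$, $\psi_j<\pi$ and $p<2\psi_j/\pi-1$. Formula (3.1) with a fixed $\delta>\delta_0$ shows that $G(t)$ and $G'(t)$ are continuous in $(\alpha,\psi)$. So (3.10) passes to the limit.

Suppose that $G'(t_3)<0\le G'(t_2)$ for some $0<t_2<t_3$. Since $G'(0)<0$ and $G>0$, this contradicts (3.10) with $t_1=0$ and $a$ large. Hence $\{G'<0\}=[0,t_m)$, and $t_m<\infty$ because $G(\infty)=\infty$. By analyticity, $G$ is strictly increasing on $[t_m,\infty)$.

On $[0,t_m)$ put $H(t)=t-G(t)/G'(t)$. Then
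$$H(t)>t,\qquad\ell_a=G'\cdot(a-H),\qquad H'=GG''/(G')^2,\qquad H(t_m-)=\infty .$$
If $H(t_2)>\max\{H(t_1),H(t_3)\}$ for some $t_1<t_2<t_3$, then any $a$ strictly between these two numbers contradicts (3.10). Therefore $H$ is nonincreasing up to a minimum point $t_c\in[0,t_m)$ and nondecreasing after it. The zeros of $G''$ in $(0,\infty)$ are isolated, so the strict concavity and convexity follow.

It remains to decide when $t_c>0$. Since $G''(0)=-\alpha\Delta_p$, we have $t_c>0$ if $\Delta_p>0$, and $t_c=0$ if $\Delta_p<0$. If $\psi=\pi$, then $\alpha>1$, and (2.1) and the strict log-convexity of $\Gamma$ give
$$\Delta_p=\frac{\Gamma(1-p)\Gamma(2\alpha-p)-\Gamma(\alpha-p)\Gamma(\alpha+1-p)}{\Gamma(1-p)^2}>0.\tag{3.11}$$

So suppose that $\psi<\pi$, $\Delta_p=0$ and $t_c>0$. Take $a=H(0)$. Then $\ell_a(0)=\ell_a'(0)=0$, and (3.7) gives $u_0(0)=u_1(0)=0$. For small $t_*\in(0,a)$ we have $H(t_*)<a$, so $u_0(t_*)>0$ and $t_*\in J_0$. Hence $u_1(t_3)>0$ for some $t_3\in(0,t_*)$, and $t_3\in J_1$ by Lemma 3.2(ii).

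On the other hand, $u_0(-\infty)=u_0(0)=0$, and $u_0$ is not identically zero in between. So $u_1(t_1)>0$ for some $t_1<0$. With $t_2=0$ we obtain (3.8) for $n=1$, which is impossible. Thus $\Delta_p=0$ implies $t_c=0$. ∎

We now return to (1.1). Define
$$A(\tau)=1+(\theta+b\mu)\frac{e^{\theta\tau}-1}\theta,\qquad T(\tau)=c\,\frac{e^{\alpha\theta\tau}-1}{\alpha\theta},\qquad\lambda_p(\tau)=\frac1\tau\log\|A(\tau)+Z(T(\tau))\|_p .$$
When $A(\tau)>0$, self-similarity gives
$$e^{\alpha\tau\lambda_p(\tau)}=A(\tau)^\alpha\,G_p\bigl(T(\tau)/A(\tau)^\alpha\bigr).\tag{3.12}$$
Part (i) of the next theorem is the usual argument for products of independent multipliers, as in [2, 6, 9].

**Theorem 3.1.** *Let $0<\alpha\le2$, with $\beta=0$ if $\alpha=1$, and let $\mu\in\mathbb R$.*

*(i) For every $\tau>0$ and $0<p<\alpha$,*
$$\limsup_{t\to\infty}\frac{\log|x(t)|}t=\lambda_0(\tau)\ \text{ a.s.},\qquad\limsup_{t\to\infty}\frac{\log\mathbb E|x(t)|^p}t=p\lambda_p(\tau).$$

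*(ii) For $0\le p<\alpha$, we have $\lambda_p(\tau)=\theta+b\mu-c\kappa_p+O(\tau)$ as $\tau\to0$. If $\theta+b\mu=c\kappa_p$, then*
$$\lambda_p(\tau)=\tfrac\tau2\left[(\alpha-1)\,b\mu\,(\theta+b\mu)-c^2\Delta_p\right]+O(\tau^2).$$

*(iii) Suppose that*
$$\theta+b\mu+|b\sigma|^\alpha\Gamma(\alpha)\cos\frac{\pi\alpha}2\left(1+\beta\operatorname{sgn}(b)\tan^2\frac{\pi\alpha}2\right)<0.\tag{3.13}$$
*Then $\lambda_0$ has a smallest positive zero $\tau^*$. System (1.1) is almost surely exponentially stable for $0<\tau<\tau^*$, but not for $\tau=\tau^*$. If the left side of (3.13) is positive, then $\lambda_0(\tau)>0$ for all small $\tau$.*

*Proof.* (i) For $0\le s\le\tau$ we have $x(k\tau+s)=x(k\tau)\,\Xi_k(s)$, where
$$\Xi_k(s)=e^{\theta s}+b\int_0^se^{\theta(s-r)}\,dL(k\tau+r).$$
The processes $\Xi_k$ are independent and identically distributed. Comparing characteristic functions shows that $\Xi_k(\tau)$ has the law of $A(\tau)+Z(T(\tau))$. The strong law of large numbers and independence give both formulas, as limits, along $t=k\tau$.

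Let $\Xi_k^*=\sup_{s\le\tau}|\Xi_k(s)|\ge1$. Integration by parts gives
$$\Xi_0^*\le e^{\theta\tau}\Bigl(1+|b|\sup_{s\le\tau}|L(s)|\Bigr).$$
The running supremum of a Lévy process has a finite $p$th moment whenever the process does [8, Theorem 25.18]. Hence $\mathbb E(\Xi_0^*)^p<\infty$, and $k^{-1}\log\Xi_k^*\to0$ a.s. by the Borel–Cantelli lemma. Now $|x(k\tau+s)|\le|x(k\tau)|\,\Xi_k^*$, and the two factors are independent. So the intermediate times change neither upper limit.

(ii) By (3.12) and Lemma 3.1,
$$e^{\alpha\tau\lambda_p(\tau)}=A^\alpha-\alpha\kappa_pT-\tfrac\alpha2\Delta_pT^2+O(\tau^3).$$
With $\vartheta=\theta+b\mu$, we have
$$A^\alpha=1+\alpha\vartheta\tau+\tfrac\alpha2\bigl(\theta\vartheta+(\alpha-1)\vartheta^2\bigr)\tau^2+O(\tau^3),\qquad T=c\tau+\tfrac12c\alpha\theta\tau^2+O(\tau^3).$$
Substitution gives both expansions.

(iii) Since $c\cos\psi=|b\sigma|^\alpha(\cos\frac{\pi\alpha}2+\widetilde\beta\sin\frac{\pi\alpha}2)$, the left side of (3.13) equals $\theta+b\mu-c\kappa_0$. Next,
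$$\|A+Z(T)\|_0=T^{1/\alpha}\,\|AT^{-1/\alpha}+Z(1)\|_0,$$
and $AT^{-1/\alpha}$ has a finite limit as $\tau\to\infty$. So $\lambda_0$ is continuous and tends to $\theta>0$ at infinity. The claims now follow from (i) and (ii). ∎

**Remark 3.1.** For $1<\alpha<2$, condition (3.13) is (1.2) with $\beta$ replaced by $-\beta$. The discrepancy starts in the proof of [10, Lemma 3.2], where the sine term of $\partial_\tau f$ should carry a plus sign. The two criteria agree when $\beta=0$. The bound on $\tau$ in [10] is the first zero of $\lambda_p$ for some $p>0$. Jensen's inequality gives $\lambda_0<\lambda_p$, so this zero is strictly below our $\tau^*$ whenever $\lambda_p(0+)<0$.

We now state the main result.

**Theorem 3.2.** *Let $0<\alpha\le2$, with $\beta=0$ if $\alpha=1$. Let $\mu=0$ and $0\le p<\alpha$. If $p\ge p_c$, then $\lambda_p(\tau)\ge\theta$ for every $\tau$, and $S_p$ is empty. If $p<p_c$, put*
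$$Q(t)=\frac{1-G_p(t)}{\alpha t}\quad(t>0),\qquad Q(0)=\kappa_p,\qquad\kappa_p^*=\max_{t\ge0}Q(t).$$
*Then $\kappa_p^*>\kappa_p$ if and only if $\Delta_p>0$, and the following statements hold.*

*(i) If $\theta\ge c\kappa_p^*$, then $S_p$ is empty.*

*(ii) If $\theta<c\kappa_p^*$ and $\theta\le c\kappa_p$, then $S_p=(0,\tau_+)$ with $0<\tau_+<\infty$.*

*(iii) If $c\kappa_p<\theta<c\kappa_p^*$, then $S_p=(\tau_-,\tau_+)$ with $0<\tau_-<\tau_+<\infty$.*

*The equation $Q(t)=\theta/c$ has exactly one positive root $t_+$ in case (ii), and exactly two, $t_-<t_+$, in case (iii). The endpoints are*
$$\tau_\pm=-\frac1{\alpha\theta}\log\left(1-\frac{\alpha\theta\,t_\pm}c\right).$$

*Proof.* Here $A(\tau)=e^{\theta\tau}$. As in the Brownian case [9], we change variables to
$$t=\frac{T(\tau)}{A(\tau)^\alpha}=\frac c{\alpha\theta}\left(1-e^{-\alpha\theta\tau}\right).$$
This is an increasing bijection from $(0,\infty)$ onto $(0,c/(\alpha\theta))$, and (3.12) becomes
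$$e^{\alpha\tau\lambda_p(\tau)}=e^{\alpha\theta\tau}G(t)=\frac{G(t)}{1-\alpha\theta t/c}.\tag{3.14}$$
For $p\ge p_c$, the claim follows from Lemma 3.4(i).

Let $p<p_c$. By (3.14) and Theorem 3.1(i), $\tau\in S_p$ if and only if $Q(t)>\theta/c$. Every $t>0$ with $Q(t)\ge\theta/c$ corresponds to a finite $\tau$, because it satisfies $1-\alpha\theta t/c\ge G(t)>0$.

By Lemma 3.4(ii), there is a unique $t_e>t_m$ with $G(t_e)=1$, and $Q\le0$ on $[t_e,\infty)$. Put
$$P(t)=\alpha t^2Q'(t)=G(t)-1-tG'(t).$$
Then $P(0)=0$ and $P'(t)=-tG''(t)$. So $P$ increases strictly on $[0,t_c]$ and decreases strictly on $[t_c,t_m]$. On $[t_m,t_e)$ we have $P\le G-1<0$.

It follows that there is $\hat t\in[0,t_m)$ such that $Q$ increases strictly on $[0,\hat t\,]$ and decreases strictly to zero on $[\hat t,t_e]$. Moreover $\hat t>0$ if and only if $t_c>0$, that is, if and only if $\Delta_p>0$. The function $Q$ is continuous, with $Q(0)=\kappa_p$ and $Q(\hat t)=\kappa_p^*$. All the assertions now follow by reading off the set $\{t>0:Q(t)>\theta/c\}$. ∎

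For almost sure stability the conditions take a simple form.

**Corollary 3.1.** *Let $\mu=0$, and fix $\alpha,\beta,\sigma,\theta$ and the sign of $b$.*

*(i) The set $S_0$ is nonempty for some $|b|$ if and only if $\psi>\pi/2$. This is impossible for $\alpha\le1/2$. It holds for $1/2<\alpha<1$ when $\beta\operatorname{sgn}(b)=-1$.*

*(ii) The set $S_0$ is nonempty and bounded away from zero for some $|b|$ if and only if*
$$\psi>\frac\pi2\qquad\text{and}\qquad\tan^2\psi+\frac{\alpha\Gamma(\alpha)^2}{\Gamma(2\alpha)}<1.\tag{3.15}$$

*(iii) For $\beta=0$, condition (3.15) holds if and only if $\alpha>\alpha_c$. Here $\alpha_c\approx1.61$ is the unique root in $(1,2)$ of $\tan^2\frac{\pi\alpha}2+\alpha\Gamma(\alpha)^2/\Gamma(2\alpha)=1$.*

*Proof.* As $|b|$ varies, $c$ covers $(0,\infty)$ and $\psi$ is fixed. Also $p_c>0$ means $\psi>\pi/2$, and in that case
$$\Delta_0=\Gamma(2\alpha)\cos^2\psi\left(1-\tan^2\psi-\frac{\alpha\Gamma(\alpha)^2}{\Gamma(2\alpha)}\right).$$
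So (i) and (ii) follow from Theorem 3.2 and the formula for $\psi$.

For $\beta=0$ we have $\psi=\pi\alpha/2$. The ratio $\alpha\Gamma(\alpha)^2/\Gamma(2\alpha)=2\Gamma(1+\alpha)^2/\Gamma(1+2\alpha)$ is decreasing, by the log-convexity of $\Gamma$. Hence the sum in (3.15) decreases strictly from $\infty$ to $1/3$ on $(1,2]$. ∎

When $\alpha=2$, $\mu=0$ and $\sigma=1/\sqrt2$, the process $L$ is a standard Brownian motion. Then $\psi=\pi$ and $c=b^2/2$. From (2.1) and (3.11), $\kappa_p=1-p$ and $\Delta_p=2(1-p)(2-p)$ for $p<1$. Theorem 3.2 therefore gives the following.

**Corollary 3.2.** *Let $L$ be a standard Brownian motion and $0\le p<1$. Then $\kappa_p^*>1-p$, and*
$$S_p=\begin{cases}(0,\tau_+),&2\theta\le(1-p)b^2,\\(\tau_-,\tau_+)\text{ with }\tau_->0,&(1-p)b^2<2\theta<\kappa_p^*b^2,\\\emptyset,&2\theta\ge\kappa_p^*b^2.\end{cases}$$

**Remark 3.2.** The first line, with strict inequality when $p=0$, is due to Wen, Mao, Liu and Zhou [9, Theorems 4.5 and 4.9, Corollary 4.6]. The other two lines cover the gains for which the continuously observed system has a positive exponent.

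Our last theorem allows any $\mu$ and treats the noise scale as a design parameter. Define
$$\rho_\pm=\Bigl(\min_{t\ge0}\|1\pm Z(t)\|_0\Bigr)^{-1}\in[1,\infty).$$
These numbers depend only on $\alpha$ and $\psi$. Their logarithms are one-sided versions of the control capacity of Ranade and Sahai [7], and the existence criterion below follows their idea. The interval property and the uniqueness come from Lemmas 3.1 and 3.4.

**Theorem 3.3.** *Let $0<\alpha\le2$, with $\beta=0$ if $\alpha=1$. Fix $\theta,b,\beta,\mu$ and $\tau$. The scales $\sigma>0$ for which (1.1) is almost surely exponentially stable form a bounded open interval. It is nonempty if and only if*
$$-\rho_-<1+(\theta+b\mu)\frac{e^{\theta\tau}-1}\theta<\rho_+ .$$
*For $\mu=0$ this reads $\theta\tau<\log\rho_+$. If $\mu=0$ and $\psi>\pi/2$, then $\rho_+>1$, and exactly one $\sigma$ attains the smallest exponent $\theta-\tau^{-1}\log\rho_+$.*

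*Proof.* Neither $A=A(\tau)$ nor the law of $Z$ depends on $\sigma$, while $T=T(\tau)$ is a positive multiple of $\sigma^\alpha$. If $A=0$, stability means $T^{1/\alpha}\|Z(1)\|_0<1$, and the claim is clear. Otherwise stability means
$$|A|\,\bigl\|1+\operatorname{sgn}(A)\,Z(T/|A|^\alpha)\bigr\|_0<1 .$$
Apply Lemmas 3.1 and 3.4 to $Z$ and to $-Z$. Each function $t\mapsto\|1\pm Z(t)\|_0$ starts at $1$ and tends to infinity. It either increases strictly, or first decreases strictly and then increases strictly. So the admissible values of $T$ form a bounded open interval, which is nonempty exactly when $|A|<\rho_{\operatorname{sgn}A}$. The last assertion follows from (3.14), since $G_0$ has the unique minimum point $t_m>0$. ∎

## 4 Numerical examples

The decimals below are evaluations of closed formulas.

**Example 4.1 (condition (1.2) is not sufficient).** Take $\theta=0.3$, $b=2$ and $(\alpha,\beta,\mu,\sigma)=(1.5,-1,0,1)$. The two sides of (1.2) are $4\sqrt2\approx5.66$ and $1.2/\sqrt{2\pi}\approx0.48$, so (1.2) holds. However, $\widetilde\beta=1$ and $\psi=\pi/2$. By Theorem 3.2, the sample Lyapunov exponent is at least $0.3$ for every $\tau>0$.

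**Example 4.2 (the exact range of positive gains).** Take $\theta=0.3$ and $(\alpha,\beta,\mu,\sigma)=(1.5,0.2,0,1)$, as in [10, Section 4], and let $b>0$ vary. Then
$$c\kappa_0=0.3\sqrt{2\pi}\,b^{3/2},\qquad\tan\psi=-\tfrac23 .$$
Since $\frac49+\frac{3\pi}{16}>1$, condition (3.15) fails. Hence $S_0$ is an interval $(0,\tau_+)$ for $b>(2\pi)^{-1/3}\approx0.542$, and no period stabilizes the system for any other positive gain. Condition (1.2) requires $b>(9/(8\pi))^{1/3}\approx0.710$.

If $\beta$ is raised to $0.5$, then $\tan\psi=-1/3$ and (3.15) holds. Gains slightly below the threshold (3.13) then stabilize the system exactly on an interval $(\tau_-,\tau_+)$ with $\tau_->0$.

**Example 4.3 (a drift can disconnect $S_0$).** Let $\alpha=1/2$, $p=0$ and $c=1$. The parameters $\psi\in[0,\pi/2]$, $\theta>0$ and $\vartheta=\theta+b\mu$ can be chosen independently. As long as $A(\tau)>0$,
$$\Lambda(\tau):=\tau\lambda_0(\tau)=\log A+M(T/\sqrt A).$$
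By (3.1), this expression is continuous in $(\psi,\vartheta,\theta)$. It extends continuously to $\theta=0$, where $A=1+\vartheta\tau$ and $T=\tau$. With $r=\sqrt\pi\cos\psi$, formula (3.2) gives
$$M(t)=rt-\tfrac12\cos(2\psi)\,t^2+\tfrac{\sqrt\pi}{12}\cos(3\psi)\,t^3+O(t^4).$$
Let $\theta=0$. Then $\Lambda'(0)=\vartheta+r$. If $\vartheta=-r$, then $\Lambda''(0)=-\cos2\psi$. If in addition $\psi=\pi/4$, then
$$\Lambda(\tau)=\frac{r(\pi-4)}{48}\,\tau^3+O(\tau^4).$$
Start from these last parameters and choose a small $\tau_3$ with $\Lambda(\tau_3)<0$. Make the following changes in turn, each small enough to preserve the strict inequalities already obtained.

1. Increase $\psi$, keeping $\vartheta=-r$. Then $\Lambda''(0)>0$, so $\Lambda(\tau_2)>0$ for some $\tau_2\in(0,\tau_3)$.
2. Decrease $\vartheta$. Then $\Lambda'(0)<0$, so $\Lambda(\tau_1)<0$ for some $\tau_1\in(0,\tau_2)$.
3. Make $\theta$ positive.

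The resulting system has $\tau_1,\tau_3\in S_0$ and $\tau_2\notin S_0$. So the hypothesis $\mu=0$ cannot be removed from the interval statement of Theorem 3.2. For $1<\alpha\le2$ and $\mu\ne0$, Theorem 3.1 still decides each period exactly, but we have not determined whether $S_0$ is always connected.
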